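# A Short Proof of the Regret Bounds for Model-Free Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MFLQ algorithm of Abbasi-Yadkori, Lazić and Szepesvári controls an unknown linear quadratic system by acting greedily on the sum of its past value estimates. Its two versions have regret $O(T^{2/3+\xi}\log T)$ and $O(T^{3/4+\xi}\log T)$ once $T>\overline C^{1/\xi}$. We give a short, self-contained proof of both bounds, without the factor $\log T$. One variance computation controls both value estimators and the realized cost. One chain of matrix inequalities shows that the policies stay stable and that their suboptimality gaps have a bounded sum. No regret theorem for expert prediction, small-ball estimate or stationarity approximation is used.

## 1 Introduction

A model-free controller learns from observed states and costs and never estimates the dynamics. Linear quadratic (LQ) systems are the standard test for the theory of such controllers. The form of the optimal policy is known, but states are unbounded, samples are dependent, and one bad update can destabilize the system. Abbasi-Yadkori, Lazić and Szepesvári (2019), called ALS below, gave the first efficient model-free algorithm with sublinear regret in this setting. Here we reprove their two theorems, with the algorithm, estimators and schedules unchanged.

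The first difficulty is value estimation. ALS import two lemmas of Tu and Recht (2018), one on the least eigenvalue of an empirical Gram matrix and one on a martingale term, and adapt them to each of two estimators. They treat the realized cost separately, with the Hanson–Wright inequality. We observe that all these quantities are averages of polynomials of degree at most four along a Gaussian process. It is enough to bound the variance of such an average once.

The second difficulty is the sequence of policies. ALS first prove stability, and then verify the curvature and Lipschitz hypotheses of a regret theorem for Follow-the-Leader. We do both jobs at once. Let $H_i$ be the value matrix of the $i$th policy, and let $F_i$ be the matrix of the quadratic form $\min_a\sum_{j\le i}Q_j(x,a)$. With exact values,
$$H_{i+1}\preceq F_i-F_{i-1}\preceq H_i .$$
The outer inequality keeps the values bounded, and the middle term telescopes. The chain survives estimation errors whose sum is small.

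Our contribution is the resulting proof. Its only outside inputs are the Riccati equation and three textbook facts from probability, stated in Section 2. Our constants are polynomial in the dimensions and in the size of the initial value matrix. ALS describe theirs as polylogarithmic, but their proof also gives polynomial constants, and Appendix B shows that polylogarithmic dependence on the dimension is impossible.

### 1.1 Related work

Later regret bounds for model-free LQ control concern other algorithms. Krauth, Tu and Recht (2019) obtain $\widetilde O(T^{2/3})$ regret for least-squares policy iteration with fresh data in each iteration. They use small-ball estimates, self-normalized martingales and a contraction theory for matrix equations. Cassel and Koren (2021) obtain $\widetilde O(\sqrt T)$ regret with policy gradients. Rodríguez, Sosa and Becerril (2026) analyze inexact policy iteration near the optimum. None of these results covers MFLQ, and we know of no earlier proof of its bounds other than the original.

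Several of our ingredients have precedents. The regret decomposition is that of Even-Dar, Kakade and Mansour (2009), as used by ALS. ALS also observed that each new policy improves on the latest value estimate, and deduced stability from this. For exact policy iteration, that argument goes back to Hewer (1971). The telescoping step is the be-the-leader argument (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1).

Paying for the overhead of an online learner with the improvement in value is an idea from the analysis of natural policy gradient by Agarwal et al. (2021); see also Ju and Lan (2022). The closest result to our Lemma 5.1 is by Nanda and Chen (2026). They prove monotone improvement and convergence for policies that are greedy on averaged $Q$-functions, in finite discounted problems.

On the statistical side, deriving geometric decay from a bound on the value is standard (Cohen, Koren and Mansour, 2019). Hypercontractivity has been used to bound empirical Gram matrices from below (Tu and Recht, 2018; Ziemann and Tu, 2022). We apply it to whole trajectory averages.

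## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$. The map $\operatorname{vec}$ is a linear isometry from symmetric matrices, with the Frobenius norm, onto Euclidean space. We use the following facts; for the first two see Janson (1997, Chapters 1 and 5).

* **Wick's formula.** For jointly Gaussian $Y_1,\dots,Y_k$, the expectation $\mathbf E\prod_jY_j$ is a sum over partitions of $\{1,\dots,k\}$ into singletons and pairs. Each partition contributes the product of the means of its singletons and the covariances of its pairs.
* **Hypercontractivity.** If $Y$ is a polynomial of degree at most $k$ in Gaussian variables, then $\|Y\|_p\le(p-1)^{k/2}\|Y\|_2$ for $p\ge2$.
* **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^p$ with probability at most $e^{-p}$.

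### 2.1 Linear quadratic control

The state $x_t\in\mathbb R^n$, the action $a_t\in\mathbb R^d$ and the cost $c_t$ obey
$$x_1=0,\qquad x_{t+1}=Ax_t+Ba_t+w_{t+1},\qquad c_t=z_t^\top Dz_t,$$
where $z_t=(x_t,a_t)$ and $D=\operatorname{diag}(M,N)\succ0$. The noise is i.i.d. $\mathcal N(0,W)$ with $W\succ0$. The learner knows $D$ and $W$, but not $A$ or $B$. Rescaling the cost does not change the actions of MFLQ, so we assume $D\succeq I$.

Let $J_T(\pi)$ be the realized cost of a policy $\pi$ over $T$ rounds. We allow $\pi$ to be nonlinear, randomized and dependent on the past. The regret against $\pi$ is
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t-J_T(\pi).$$

A gain $K$ defines the policy $a=-Kx$. It is *stable* if $\Gamma=A-BK$ has spectral radius below one. For symmetric $G$ and $X$, put
$$G[K]=\begin{pmatrix}I\\-K\end{pmatrix}^{\!\top}G\begin{pmatrix}I\\-K\end{pmatrix},\qquad \mathcal G(X)=D+(A\;\,B)^\top X(A\;\,B).$$
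Then $\mathcal G(X)[K]=D[K]+\Gamma^\top X\Gamma$, and
$$\mathbf E\big[c_t+x_{t+1}^\top Xx_{t+1}\mid z_1,\dots,z_t\big]=z_t^\top\mathcal G(X)z_t+\operatorname{tr}(WX).\tag{1}$$
The value matrix, state-action value matrix and average cost of $K$ are
$$H_K=\sum_{k\ge0}(\Gamma^k)^\top D[K]\,\Gamma^k,\qquad G_K=\mathcal G(H_K),\qquad\lambda_K=\operatorname{tr}(WH_K).$$
The series converges exactly when $K$ is stable, and then $H_K=G_K[K]\succeq D[K]\succeq I+K^\top K$.

A stable gain $K_1$ is given. By the theory of the Riccati equation (Bertsekas, 1995), there is a stable gain $K_*$ such that
$$H_*\preceq H_K\ \text{ for all stable }K,\qquad z^\top G_*z\ge x^\top H_*x\ \text{ for all }z=(x,a).\tag{2}$$
Its stationary covariance satisfies $\Sigma_*=\Gamma_*\Sigma_*\Gamma_*^\top+W$, so $\lambda_*=\operatorname{tr}(\Sigma_*D[K_*])\ge\operatorname{tr}\Sigma_*$.

## 3 Model-free control of LQ systems

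MFLQ uses two kinds of *run*, executed one after another without resetting the state. An *evaluation run* follows a gain for $T_v$ rounds. An *exploration run* repeats the following $m=\lfloor T_v/T_s\rfloor$ times: follow the gain for $T_s-1$ rounds, then play an independent action from $\mathcal N(0,\Sigma_a)$, where $\Sigma_a\succ0$.

> **Algorithm MFLQ (ALS).**
>
> *v1:* Set $T_v=T^{2/3+\xi}$, keep $T_s$ fixed, and begin with one exploration run of $K_1$.
>
> *v2:* Set $T_v=\frac12T^{3/4}$ and $T_s=T^{1/4-\xi}$.
>
> In phase $i=1,\dots,S$:
> 1. Make an evaluation run of $K_i$ and compute $\widehat H_i$ by (6).
> 2. In v2 only, make an exploration run of $K_i$.
> 3. Compute $\widehat G_i$ by (7), from $\widehat H_i$ and the latest exploration run.
> 4. Define $K_{i+1}$ by $-K_{i+1}x=\arg\min_a\sum_{j\le i}z^\top\widehat G_jz$, where $z=(x,a)$.

We round $T_v$ and $T_s$ up, and let $S\ge1$ be the least number of phases that covers $T$ rounds. Up to rounding, $S=T^{1/3-\xi}-1$ in v1 and $S=T^{1/4}$ in v2. The schedules degenerate unless $\xi<1/3$ and $\xi<1/4$, respectively.

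Let $C_1=\|H_{K_1}\|$, fix $\delta\in(0,1)$, and set
$$h=2C_1,\qquad\nu=2h(1+\|A\|^2),\qquad s_0=2h\log\nu,\qquad p=2+\log(1/\delta).$$
A *constant* is a positive quantity bounded by a fixed polynomial in $n$, $d$, $C_1$ and the norms of $A,B,D,W^{\pm1},\Sigma_a^{\pm1}$. Constants do not depend on $T$, $\xi$ or $\delta$. We write $\lesssim$ for inequality up to a constant factor. "Small enough" means below the reciprocal of a suitable constant.

The following theorems hold for suitable constants $C$ and $C'$ and every policy $\pi$.

**Theorem 3.1.** *Let $0<\xi<1/3$, $T_s\ge s_0$ and $\overline C=C'T_s\,p^7$. If $T>\overline C^{1/\xi}$, then with probability at least $1-\delta$, MFLQv1 satisfies*
$$\mathrm{Regret}_T\le CT^{2/3+\xi}.$$

**Theorem 3.2.** *Let $0<\xi<1/4$ and $\overline C=\max\{C'p^7,\ s_0^{4\xi/(1-4\xi)}\}$. If $T>\overline C^{1/\xi}$, then with probability at least $1-\delta$, MFLQv2 satisfies*
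$$\mathrm{Regret}_T\le CT^{3/4+\xi}.$$

For $\xi\le1/8$, the second entry of the maximum can be dropped. The condition $T_s\ge s_0$ quantifies the requirement in ALS that the state settle between random actions. Some such condition is necessary (Appendix B).

ALS define regret with a minimum over policies, and prove their bounds for a fixed stable linear comparator. Appendix A shows that both theorems also hold against the best stable linear policy chosen in hindsight.

For the proof, let the last phase finish, at time $T'\in[T,T+2T_v]$. Write $H_i,G_i,\lambda_i$ for the quantities attached to $K_i$, and $i(t)$ for the index of the gain in use at time $t$. Costs are nonnegative, so whenever all the gains are stable,
$$\mathrm{Regret}_T\le\underbrace{\sum_{t\le T'}(c_t-\lambda_{i(t)})}_{\alpha_T}+\underbrace{\sum_{t\le T'}(\lambda_{i(t)}-\lambda_*)}_{\beta_T}+\underbrace{T\lambda_*-J_T(\pi)}_{\gamma_T}+2T_v\lambda_* .\tag{3}$$

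## 4 Value function estimation

Call a gain *good* if it is stable and $H_K\preceq hI$. Throughout this section, each run uses a good gain determined by the preceding history, $T_s\ge s_0$, and $m$ exceeds a suitable constant. Section 5 removes the assumption on the gains.

A *sample* $\mathcal I$ is either the set of all rounds of a run, or the set of random-action rounds of an exploration run. In both cases $|\mathcal I|\ge m$. With $\zeta_t=(x_t,a_t,x_{t+1})$, define
$$\widehat{\mathbf E}f=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}f(\zeta_t),\qquad \overline{\mathbf E}f=\mathbf E\big[\widehat{\mathbf E}f\mid\text{history at the start of the run}\big].$$
The *discrepancy* of the sample is $\eta=\sum_f|\widehat{\mathbf E}f-\overline{\mathbf E}f|$, where $f$ ranges over the monomials of degree at most four. There are at most $(2n+d+1)^4$ of these. The next lemma is the only concentration bound we need for the learner.

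**Lemma 4.1.** *For every $q\ge2$, the first state $y$ of any run and the discrepancy $\eta$ of any sample satisfy*
$$\|y\|_q\lesssim\sqrt q,\qquad\|\eta\|_q\lesssim q^{7/2}m^{-1/2}.$$

*Proof.* Condition on the history at the start of the run, and number its rounds from $0$. Let $K$ be its gain and $H=H_K$. Then $\|K\|^2\le h$, $I\preceq H\preceq hI$, and, since $h\ge2$,
$$\Gamma^\top H\Gamma\preceq H-I\preceq e^{-1/h}H,\qquad A^\top HA\preceq h\|A\|^2H\preceq\nu e^{-1/h}H.$$
Each round multiplies the state by $\Gamma$ or $A$ and adds an independent centered Gaussian vector. Among $k$ consecutive multipliers, at most $1+k/T_s$ come from random-action rounds. Their product therefore has squared norm at most
$$h\,\nu^{1+k/T_s}e^{-k/h}\le h\nu\, e^{-k/(2h)}.$$
Put $\rho=e^{-1/(4h)}$, so that $\sum_k\rho^k\lesssim1$. Unrolling the recursion shows that, conditionally, $(\zeta_t)$ is a Gaussian process with
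$$|\mathbf E\zeta_t|\lesssim\rho^t|y|,\qquad\|\operatorname{Cov}(\zeta_s,\zeta_t)\|\lesssim\rho^{|t-s|}.\tag{4}$$

The run has at least $m$ rounds. Hence the first state $y'$ of the next run has conditional mean of norm at most $|y|/2$, and conditional covariance $\lesssim1$. Unconditionally, this gives $\|y'\|_q-\frac12\|y\|_q\lesssim\sqrt q$. The first claim follows by induction from $x_1=0$.

For a monomial $f$ of degree at most four, expand the conditional expectation of $f(\zeta_s)f(\zeta_t)$ by Wick's formula. The partitions with no pair joining the two factors sum to the product of their expectations. Every other partition contributes an entry of $\operatorname{Cov}(\zeta_s,\zeta_t)$ and at most six means. So, conditionally,
$$|\operatorname{Cov}(f(\zeta_s),f(\zeta_t))|\lesssim(1+|y|)^6\rho^{|t-s|},\qquad\text{whence}\qquad\operatorname{Var}(\widehat{\mathbf E}f)\lesssim\frac{(1+|y|)^6}{m}.$$
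By hypercontractivity, the conditional $L^q$ norm of $\widehat{\mathbf E}f-\overline{\mathbf E}f$ is $\lesssim q^2(1+|y|)^3m^{-1/2}$. Now use $\|y\|_{3q}\lesssim\sqrt q$ and sum over $f$. ∎

The rest of this section is linear algebra. Let $\phi=\operatorname{vec}(x_tx_t^\top)$, $\phi_+=\operatorname{vec}(x_{t+1}x_{t+1}^\top)$ and $\psi=\operatorname{vec}(z_tz_t^\top)$.

A Gaussian vector $v$ with any mean and covariance $\succeq\sigma I$ satisfies $\mathbf E(v^\top Xv)^2\ge\operatorname{Var}(v^\top Xv)\ge2\sigma^2\|X\|_F^2$ for symmetric $X$. After the first round of a run, the conditional covariance of $x_t$ is at least $W$. In a random-action round, that of $z_t$ is then at least $\operatorname{diag}(W,\Sigma_a)$. Consequently
$$\big\|(\overline{\mathbf E}\phi\phi^\top)^{-1}\big\|\lesssim1,\qquad\big\|(\overline{\mathbf E}\psi\psi^\top)^{-1}\big\|\lesssim1,\tag{5}$$
the first for evaluation runs and the second for random-action samples.

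We also use a perturbation bound. Suppose that $Lu=b$, that $\|L^{-1}\|,|u|\lesssim1$, and that $\|\widehat L-L\|,|\widehat b-b|\lesssim\eta$. If $\eta$ is small enough, then $\widehat L$ is invertible with $\|\widehat L^{-1}\|\le2\|L^{-1}\|$, and
$$|\widehat L^{-1}\widehat b-u|=\big|\widehat L^{-1}\big(\widehat b-b-(\widehat L-L)u\big)\big|\lesssim\eta .$$

### 4.1 State value function

From an evaluation run of $K$, the algorithm forms the least-squares temporal difference estimate
$$\Big(\widehat{\mathbf E}\big[\phi(\phi-\phi_++\operatorname{vec}W)^\top\big]\Big)^\dagger\,\widehat{\mathbf E}[\phi c],\tag{6}$$
where $\dagger$ is the pseudo-inverse. Its Frobenius projection onto $\{X\succeq M\}$ is $\widehat H$.

**Lemma 4.2.** *If the discrepancy $\eta$ of the run is small enough, then $\|\widehat H-H_K\|_F\lesssim\eta$.*

*Proof.* Replacing $\widehat{\mathbf E}$ by $\overline{\mathbf E}$ changes each of the two averages in (6) by $\lesssim\eta$. By (1), the resulting linear system for $X$ is
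$$\overline{\mathbf E}[\phi\phi^\top]\operatorname{vec}(X-\Gamma^\top X\Gamma)=\overline{\mathbf E}[\phi\phi^\top]\operatorname{vec}D[K].$$
Its solution is $H_K$. The inverse of $X\mapsto X-\Gamma^\top X\Gamma$ is $X\mapsto\sum_k(\Gamma^k)^\top X\Gamma^k$, which has norm at most $\sum_k\|\Gamma^k\|^2\lesssim1$. By (5), the perturbation bound applies. Projecting onto a closed convex set containing $H_K$ does not increase the error. ∎

### 4.2 State-action value function

From $\widehat H$ and a random-action sample, the algorithm forms
$$\big(\widehat{\mathbf E}[\psi\psi^\top]\big)^\dagger\Big(\widehat{\mathbf E}[\psi c]+\widehat{\mathbf E}\big[\psi(\phi_+-\operatorname{vec}W)^\top\big]\operatorname{vec}\widehat H\Big).\tag{7}$$
Its Frobenius projection onto $\{G\succeq D\}$ is $\widehat G$. This projection also makes the greedy step well defined.

**Lemma 4.3.** *If $\eta$ and the discrepancy $\eta'$ of the random-action sample are small enough, then $\|\widehat G-G_K\|_F\lesssim\eta+\eta'$.*

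*Proof.* By (1), for all symmetric $X$ simultaneously,
$$\overline{\mathbf E}[\psi\psi^\top]\operatorname{vec}\mathcal G(X)=\overline{\mathbf E}[\psi c]+\overline{\mathbf E}\big[\psi(\phi_+-\operatorname{vec}W)^\top\big]\operatorname{vec}X.$$
Take $X=\widehat H$, which has norm $\lesssim1$ by Lemma 4.2. By (5) and the perturbation bound, (7) is within $\lesssim\eta'$ of $\operatorname{vec}\mathcal G(\widehat H)$. Lemma 4.2 also gives $\|\mathcal G(\widehat H)-G_K\|_F\lesssim\eta$. Since $G_K\succeq D$, the projection does not increase the error. ∎

Here $X$ stands outside the averages. Thus $\widehat H$ may depend on the sample, and the sample may come from a different gain. This covers the reuse of data in v1.

## 5 Analysis of the MFLQ algorithm

We begin with a deterministic lemma, which gives both stability and the bound on $\beta_T$.

**Lemma 5.1.** *Let $K_2,\dots,K_{k+1}$ be given by the greedy step. Suppose that $K_1,\dots,K_k$ are good, and that the errors $\varepsilon_i=\|\widehat G_i-G_i\|$ satisfy $\sum_{i\le k}\varepsilon_i\le1/(4h)$. Then $K_{k+1}$ is good, and*
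$$\sum_{i\le k}(\lambda_i-\lambda_*)\le2h\lambda_* .$$

*Proof.* Put $F_0=0$ and $F_i=\sum_{j\le i}\widehat G_j[K_{i+1}]$. The greedy step minimizes at every state, so $F_i\preceq\sum_{j\le i}\widehat G_j[K]$ for every $K$. Apply this to $F_{i-1}$ with $K=K_{i+1}$, and to $F_i$ with $K=K_i$:
$$\widehat G_i[K_{i+1}]\preceq F_i-F_{i-1}\preceq\widehat G_i[K_i].$$
Fix $i\le k$, and write $R=D[K_{i+1}]$ and $\Gamma=A-BK_{i+1}$. We have $-\varepsilon_iD\preceq\widehat G_i-G_i\preceq\varepsilon_iD$ and $D[K_i]\preceq hI\preceq hR$. Therefore
$$(1-\varepsilon_i)R+\Gamma^\top H_i\Gamma\preceq F_i-F_{i-1}\preceq H_i+\varepsilon_ihR.\tag{8}$$

Let $\theta_i=2h\varepsilon_i$, so that $\sum_i\theta_i\le1/2$. The outer inequality in (8) gives $(1-\theta_i)R+\Gamma^\top H_i\Gamma\preceq H_i$. Iterating it bounds every partial sum of $(1-\theta_i)\sum_j(\Gamma^j)^\top R\,\Gamma^j$ by $H_i$. Thus $K_{i+1}$ is stable and
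$$(1-\theta_i)H_{i+1}\preceq H_i .\tag{9}$$
Since $\prod_i(1-\theta_i)\ge1/2$, we get $H_{k+1}\preceq2H_1\preceq hI$. So $K_{k+1}$ is good.

Next, $H_{i+1}=R+\Gamma^\top H_{i+1}\Gamma$. Hence (9) and the left inequality in (8) give
$$(1-\theta_i)H_{i+1}\preceq F_i-F_{i-1}.$$
Sum over $i$ and use $D[K_*]\preceq H_*\preceq hI$:
$$\sum_{i\le k}H_{i+1}-\tfrac h2I\preceq F_k\preceq\sum_{i\le k}\widehat G_i[K_*]\preceq\sum_{i\le k}G_i[K_*]+\tfrac14I .$$
As $H_1\preceq\frac h2I$, this yields $\sum_{i\le k}(H_i-G_i[K_*])\preceq2hI$. Take the trace against $\Sigma_*$. The claim follows from $\operatorname{tr}\Sigma_*\le\lambda_*$ and
$$\operatorname{tr}\big(\Sigma_*(H_i-G_i[K_*])\big)=\operatorname{tr}\big((\Sigma_*-\Gamma_*\Sigma_*\Gamma_*^\top)H_i\big)-\operatorname{tr}(\Sigma_*D[K_*])=\lambda_i-\lambda_*.\qquad∎$$

Only the sum of the errors matters in Lemma 5.1. We can therefore use the triangle inequality in $L^p$ in place of a union bound over phases.

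**Lemma 5.2.** *There is a constant $C_0\ge1$ with the following property. Suppose that $T_s\ge s_0$ and $m\ge C_0p^7S^2$, and let $T_a$ be the total number of random actions. With probability at least $1-2e^{-p}$, all gains are good and*
$$\alpha_T\lesssim T_v+T_a,\qquad\beta_T\lesssim T_v .$$

*Proof.* Consider an auxiliary process, driven by the same noise and random actions, that replaces any greedy gain that is not good by $K_1$. Section 4 applies to this process.

Let $\eta_i$ be the sum of three discrepancies: those of the evaluation run of phase $i$, of the exploration run used in phase $i$, and of the random-action rounds of that run. There are at most $2S$ runs. Apply Lemma 4.1, the triangle inequality, and Markov's inequality in the form $\mathbf P(Y>e\|Y\|_p)\le e^{-p}$. With probability at least $1-2e^{-p}$,
$$\sum_{i\le S}\eta_i\lesssim\frac{p^{7/2}S}{\sqrt m}\le C_0^{-1/2},\qquad\sum_{\text{runs}}|y|^2\lesssim pS\le T_v .\tag{10}$$
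We work on this event.

For $C_0$ large enough, Lemma 4.3 gives $\sum_i\varepsilon_i\le1/(4h)$. By Lemma 5.1 and induction, no gain is ever replaced, so the auxiliary process coincides with MFLQ. Each gain is in use for at most $2T_v$ rounds, and $\lambda_i\ge\lambda_*$. Hence $\beta_T\le4h\lambda_*T_v$.

Now take a run of $K_i$ with $\tau\le T_v$ rounds, $r$ random actions and first state $y$. Conditionally on its start, (1) gives
$$\mathbf E\big[c_t-\lambda_i+x_{t+1}^\top H_ix_{t+1}-x_t^\top H_ix_t\big]=\mathbf E\big[z_t^\top G_iz_t-x_t^\top H_ix_t\big].$$
The right side vanishes in rounds that follow $K_i$. By (4), it is $\lesssim1+\rho^t|y|^2$ in random-action rounds. Summing over the run gives $\tau(\overline{\mathbf E}c-\lambda_i)\lesssim|y|^2+r$. Moreover $\tau(\widehat{\mathbf E}c-\overline{\mathbf E}c)\lesssim T_v\eta_i$. Adding these bounds over all runs and using (10) gives $\alpha_T\lesssim T_v+T_a$. ∎

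It remains to show that the comparator cannot pay much less than $T\lambda_*$.

**Lemma 5.3.** *For every policy $\pi$ and $q\ge1$, with probability at least $1-e^{-q}$, we have $\gamma_T\lesssim q\sqrt T$.*

*Proof.* In this proof, states, actions and costs are those of $\pi$. Put $J=J_T(\pi)$, $v_t=Ax_t+Ba_t$ and $u_t=2v_t^\top H_*w_{t+1}+w_{t+1}^\top H_*w_{t+1}$. By (2),
$$c_t\ge x_t^\top H_*x_t-v_t^\top H_*v_t=x_t^\top H_*x_t-x_{t+1}^\top H_*x_{t+1}+u_t.$$
Hence $J\ge\sum_{t<k}u_t-hc_k$ for every $k\le T$.

For $\theta>0$, a Gaussian integral and the inequality $\log(1+s)\ge s-s^2/2$ give
$$\mathbf E\big[e^{-\theta u_t}\mid z_1,\dots,z_t\big]\le\frac{\exp\big(2\theta^2|W^{1/2}H_*v_t|^2\big)}{\det(I+2\theta WH_*)^{1/2}}\le e^{-\theta\lambda_*+\kappa\theta^2(1+c_t)}$$
for a constant $\kappa$. Take $\theta=T^{-1/2}$. By Ville's inequality, with probability at least $1-e^{-q}$,
$$\sum_{t<k}(\lambda_*-u_t)\le\kappa\,\frac{T+J}{\sqrt T}+q\sqrt T\qquad\text{for all }k\le T.$$
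If $J\ge T\lambda_*$, there is nothing to prove. Otherwise, some round $k$ among the last $\lceil\sqrt T\rceil$ has $c_k\le\lambda_*\sqrt T$. For this $k$, the bounds above give $T\lambda_*-J\lesssim q\sqrt T$. ∎

**Proof of Theorems 3.1 and 3.2.** In both cases the hypotheses give $s_0\le T_s\le T_v$. Since $S\le T/T_v+1$ and $m\ge T_v/(2T_s)$, the schedules satisfy
$$\text{v1:}\quad \frac m{S^2}\ge\frac{T^{3\xi}}{8T_s},\qquad T_a=m,\qquad T_v+T_a\lesssim T^{2/3+\xi};$$
$$\text{v2:}\quad \frac m{S^2}\ge\frac{T^{\xi}}{72},\qquad T_a=Sm,\qquad T_v+T_a\lesssim T^{3/4+\xi}.$$
Take $C'=\max\{72C_0,s_0\}$. Then $T^\xi>\overline C$ implies $m\ge C_0p^7S^2$ and $p\le T^\xi$. Insert Lemma 5.2, and Lemma 5.3 with $q=p$, into (3). The failure probability is at most $3e^{-p}<\delta$. ∎

## 6 Discussion

The reduction to expert prediction motivates the update in MFLQ, but the analysis does not need a regret theorem for experts. The losses are not adversarial: each is the value function of the current leader, and the leaders improve up to estimation error. All the policies together lose only a constant multiple of one phase length.

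Hypercontractivity enters only through the dependence on $\delta$. The case $q=2$ of Lemma 4.1 and Chebyshev's inequality already give both theorems with $\overline C$ polynomial in $1/\delta$. We have not tried to optimize the polynomial constants or the power of $\log(1/\delta)$.

## Appendix A: The best stable linear policy in hindsight

This extension goes beyond the argument in ALS and is not used above. All comparators are driven by one noise sequence. Filtering by a characteristic polynomial, as below, is a familiar device in system identification; see Simchowitz, Boczar and Recht (2019).

**Lemma A.1.** *If $T>n^3$, then with probability at least $1-2e^{-p}$,*
$$T\lambda_*-\inf_{K\text{ stable}}J_T(K)\lesssim(p+\log T)\sqrt T.$$

Enlarge $C'$ to at least $n^3$ and use this lemma in place of Lemma 5.3. Both theorems then hold against the infimum, since $(p+\log T)\sqrt T\lesssim T^{2/3+\xi}$ and $4e^{-p}<\delta$.

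*Proof.* Call a number *moderate* if it is at most $(Te^p)^\kappa$ for a constant $\kappa$. Let $Z$ be the $n^2\times n^2$ matrix with columns $(w_{t+1},\dots,w_{t+n})$ for $t=1,1+n,\dots,1+(n^2-1)n$.

The norm of a row of $Z^{-1}$ is the reciprocal of the distance from the corresponding column of $Z$ to the span of the others. Given those others, this distance is the absolute value of a centered Gaussian with variance at least $\lambda_{\min}(W)$. So with probability at least $1-e^{-p}$, both $\|Z^{-1}\|$ and $\max_{t\le T}|w_t|$ are moderate. We work on this event.

It suffices to consider stable $K$ with $J_T(K)\le T\lambda_*$. The characteristic polynomial $\sum_j\chi_js^j$ of $\Gamma$ has $\chi_n=1$ and $\sum_j|\chi_j|\le2^n$. By the Cayley–Hamilton theorem,
$$\sum_{j=0}^n\chi_jKx_{t+j}=\sum_{j=1}^nL_jw_{t+j},$$
where the $L_j$ do not depend on $t$ and $L_n=K$. For $t+n\le T$, the left side has norm at most $2^n\sqrt{T\lambda_*}$. Thus $\|(L_1\cdots L_n)Z\|$ is moderate, where $(L_1\cdots L_n)$ is the block row. It follows that $\|K\|\le r$ for a deterministic moderate $r$.

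Let $\mathcal K$ be the set of stable gains of norm at most $r$. For $K\in\mathcal K$, write $\Gamma$ in Schur form, as a diagonal contraction plus a strictly triangular matrix. Products containing $n$ strictly triangular factors vanish, so $\|\Gamma^t\|\le\sum_{j<n}(t\|\Gamma\|_F)^j$. This is moderate for $t\le T$. The identity
$$\Gamma^t-\widetilde\Gamma^t=\sum_{j<t}\Gamma^j(\Gamma-\widetilde\Gamma)\widetilde\Gamma^{t-1-j}$$
now shows that $J_T$ is Lipschitz on $\mathcal K$, with a deterministic moderate Lipschitz bound $\Lambda$.

Fix a $1/\Lambda$-net of $\mathcal K$ inside $\mathcal K$, of moderate cardinality $V$. Apply Lemma 5.3 to each of its points with $q=p+\log V\lesssim p+\log T$, and take a union bound. ∎

## Appendix B: Limits of the statement

**The exploration period.** If $T_s=1$, an exploration run never applies feedback. Its cost then grows exponentially when $A$ has an eigenvalue outside the unit disc, so $T_s$ cannot be arbitrary. The condition $T_s\ge s_0$ is used only to obtain (4). In v1 only $K_1$ explores, so the proof works for any $T_s$ such that $A(A-BK_1)^{T_s-1}$ has spectral radius below one. The constants then depend on $T_s$ and on the decay of the powers of this matrix.

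**The dimension.** Take $A=0$, $B=M=N=W=\Sigma_a=I_n$ and $K_1=0$, so that $C_1=1$. Against the zero policy with the same noise,
$$\mathrm{Regret}_T=\sum_{t\le T}|a_t|^2+Y,\qquad Y=\sum_{t<T}\big(|a_t|^2+2a_t^\top w_{t+1}\big).$$
Since $\mathbf Ee^{-Y/2}=1$, we have $Y\ge-10$ with probability at least $1-e^{-5}$. Each random action adds an independent $\chi^2_n$ variable to the first sum.

Fix $\xi$ and $\delta=1/2$, fix $T_s$ in v1, and let $T=n\to\infty$. With probability above $1/2$, the regret is at least of order $nT^{2/3+\xi}$ in v1 and $nT^{3/4+\xi}$ in v2. Hence $C$ and $\overline C$ cannot both be polylogarithmic in $n$, even if the factor $\log T$ is kept.

**The comparator class.** In the same example, a map chosen after seeing the noise can send $x_t$ to $-w_{t+1}/2$, because the resulting states are almost surely distinct. For fixed $n$, this map pays $(\frac12+o(1))nT$. By Lemma 5.3, any learner pays at least $(1-o(1))nT$ with high probability. So no sublinear bound holds against a hindsight minimum over all maps from states to actions.
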